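# FIXED POINT SETS OF NONEXPANSIVE MAPPINGS IN $L_1$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonexpansive retracts, convex or not, of an arbitrary real $L_1$ space are characterized. For a separable real $L_1$ space, the nonempty fixed point sets of nonexpansive self-mappings and the nonempty common fixed point sets of families of such mappings are characterized as well. Each set of the latter kind is shown to be the intersection of two nonexpansive retracts.

**Key Words and Phrases:** Common fixed point, $L_1$ space, median, nonexpansive mapping, nonexpansive retract.

**Mathematics Subject Classification:** 47H09, 47H10, 46B04, 46E30.

## 1. Introduction

Let $F\neq\emptyset$ be the set of common fixed points of a family of nonexpansive self-mappings of a real Banach space. Two questions precede any attempt to compute a point of $F$. Which sets can occur as $F$? When is $F$ the range of a nonexpansive retraction?

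The first question asks which feasibility problems can be posed as fixed point problems. The second concerns the methods available for solving them. For example, Aleyner and Reich [1] studied the cyclic processes
$$x_{n+1}=t_nT_n(s_nT_nx_n+(1-s_n)x_n)+(1-t_n)x_n \tag{1}$$
and
$$x_{n+1}=\beta_nu+(1-\beta_n)(\alpha_nx_n+(1-\alpha_n)T_nx_n) \tag{2}$$
in uniformly convex and uniformly smooth spaces, respectively. If $u=x_1$, then in both processes $x_n$ is a nonexpansive function of $x_1$ which fixes $F$. So if either process converges weakly to a point of $F$ for every $x_1$, its limit is a nonexpansive retraction onto $F$.

In Hilbert space the possible sets $F$ are the closed convex sets, and all of them are nonexpansive retracts. In Banach spaces, Bruck [7] proved that a nonempty fixed point set is a nonexpansive retract under local weak compactness and a conditional fixed point property. The ranges of linear contractive projections in $L_1$ and $L_p$ were determined by Douglas [12] and Ando [3]; see the survey [16]. Nonlinear contractive projections were studied by Beauzamy and Maurey [5], by Davis and Enflo [10] in $\ell_p$, and by Enflo [13] in $L_1(0,1)$.

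In $L_1$, however, retracts need not be convex and Bruck's hypotheses fail. Alspach's mapping [2], acting on an order interval, has exactly two fixed points. There is also a discrete counterpart of the problem: by a theorem of Bandelt [4], the retracts of hypercubes are the median graphs.

In the present paper we answer both questions for self-mappings of real $L_1$ spaces, assuming separability for the first. Call a set $K\subset L_1$ *median stable* if it contains the pointwise median of any three of its elements. Call a pair of distinct points of such a set a *gap* if the part of $K$ lying between them is a measure algebra. This algebra is a subalgebra of the ambient one. The gap is *full* if the two algebras coincide, and *diffuse* if the larger has no atom relative to the smaller. Precise definitions are given in Section 2. We prove that a nonempty set $K$ is

- a nonexpansive retract if and only if it is closed, median stable and has no gap (Theorem 3.1, for any measure);
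- the fixed point set of one nonexpansive mapping if and only if it is closed, median stable and all its gaps are diffuse (Theorem 3.2, for separable $L_1$);
- a common fixed point set if and only if it is closed, median stable and has no full gap (Theorem 3.2, for separable $L_1$).

In the last case two nonexpansive retractions always suffice. It also follows that the nonempty fixed point sets in $L_1[0,1]$ are, up to isometry, exactly the nonempty complete separable median metric spaces. We do not claim that (1) or (2) converges whenever $F$ has no gap.

Our proofs use Bruck's idea of a minimal nonexpansive mapping, the standard description of finite median algebras [17], folding maps in the spirit of [4], and Alspach's example. The main new step is a mass transfer argument which shows that a minimal mapping takes its values in $K$ if $K$ has no gap. We have not been able to consult [13], and we claim no priority for the convex case of Theorem 3.1.

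## 2. Preliminaries

We write $L_1=L_1(\Omega,\Sigma,\mu)$, with real scalars. Sets and functions are taken modulo null sets, and sub-$\sigma$-algebras contain the null sets. A subset of $L_1$ is a *nonexpansive retract* if it is the range of an idempotent nonexpansive self-mapping of $L_1$. The *box* spanned by $a,b\in L_1$ is
$$[a,b]=\{f: a\wedge b\le f\le a\vee b\}=\{f:\|a-f\|+\|f-b\|=\|a-b\|\}.$$
The pointwise median $\operatorname{med}(a,b,c)$ is the only point of $[a,b]\cap[b,c]\cap[a,c]$. It depends continuously on $a,b,c$ and commutes with pointwise monotone transformations.

**Proposition 2.1.** *Let $T:L_1\to L_1$ be nonexpansive. If $a,b\in\operatorname{Fix}(T)$ and $f\in[a,b]$, then $Tf\in[a,b]$ and $\|Tf-a\|=\|f-a\|$. Consequently, $\operatorname{Fix}(T)$ is closed and median stable.*

*Proof.* Equality holds throughout in
$$\|a-b\|\le\|a-Tf\|+\|Tf-b\|\le\|a-f\|+\|f-b\|=\|a-b\|.$$
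Hence the three boxes spanned by three fixed points are invariant, and their only common point is fixed. $\square$

For $a\ne b$, put $\Omega_{a,b}=\{a\ne b\}$ and $d\lambda=|b-a|\,d\mu$. The map $g\mapsto a+g(b-a)$ identifies $\{g\in L_1(\Omega_{a,b},\lambda):0\le g\le1\}$ with $[a,b]$, and it preserves distances and medians. We refer to this identification as *box coordinates*, and to the indicator functions as *vertices*. Two points of $[a,b]$ are at distance $\|a-b\|$ if and only if they are complementary vertices.

Let $K$ be closed and median stable. A pair of distinct points $a,b\in K$ is a *gap* of $K$ if for each $f\in K\cap[a,b]$ there is $f'\in K\cap[a,b]$ with $\|f-f'\|=\|a-b\|$. In this case, in box coordinates,
$$K\cap[a,b]=\{1_E:E\in\Sigma_{a,b}\},$$
where $\Sigma_{a,b}$ is a $\sigma$-algebra on $\Omega_{a,b}$. Indeed, this family of sets is closed under complements, under intersections (take medians with $a$), and under limits.

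The gap is *full* if $\Sigma_{a,b}$ contains every measurable subset of $\Omega_{a,b}$. A *relative atom* is a set $E_0\subset\Omega_{a,b}$ of positive measure, every measurable subset of which has the form $E_0\cap E$ with $E\in\Sigma_{a,b}$. The gap is *diffuse* if it has no relative atom.

For example, the set $\{0,1\}\subset L_1[0,1]$ has a diffuse gap. The gap of $\{(0,0),(1,1)\}\subset\ell_1^2$ is neither diffuse nor full. The set of all indicator functions in $L_1[0,1]$ is closed, connected and median stable, but it has a full gap.

**Proposition 2.2.** *Let $(a,b)$ be a gap of $K$ and let $T:L_1\to L_1$ be a nonexpansive mapping which fixes every point of $K$. Then, in box coordinates, $T$ is order preserving on $[a,b]$, and*
$$\int_ETg\,d\lambda=\int_Eg\,d\lambda\qquad(g\in[a,b],\ E\in\Sigma_{a,b}).\tag{3}$$

*Proof.* The box is also spanned by $1_E$ and $1-1_E$, so $\|Tg-1_E\|=\|g-1_E\|$ by Proposition 2.1. Moreover,
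$$\|g-1_E\|=\lambda(E)+\int g\,d\lambda-2\int_Eg\,d\lambda.$$
Taking first $E=\emptyset$ and then a general $E$, we obtain (3). If $g\le g'$, then $\int(Tg'-Tg)\,d\lambda=\|g'-g\|\ge\|Tg'-Tg\|$, whence $Tg\le Tg'$ (cf. [9]). $\square$

**Proposition 2.3.** *If $L_1$ is separable and $(a,b)$ is a diffuse gap of $K$, then there is an isometry $\alpha:[a,b]\to[a,b]$ with $\operatorname{Fix}(\alpha)=K\cap[a,b]$.*

*Proof.* We use a theorem of Maharam ([15]; see [14, §333]). It states that a separable finite measure algebra with no relative atom over a closed subalgebra is isomorphic to the product of that subalgebra with the Lebesgue algebra of $[0,1]$, the subalgebra corresponding to the first factor. So we may regard the elements of the box as functions $0\le g(y,t)\le1$, and the elements of $K\cap[a,b]$ as the indicator functions which depend on $y$ alone.

Apply Alspach's mapping [2] in the second variable:
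$$(\alpha g)(y,t)=\begin{cases}\min\{2g(y,2t),1\},&t<1/2,\\ \max\{2g(y,2t-1)-1,0\},&t\ge1/2.\end{cases}$$
For each $y$, the region under the graph of $(\alpha g)(y,\cdot)$ is the image of the region under the graph of $g(y,\cdot)$ by the baker's transformation of the unit square. This transformation is measure preserving and ergodic. Hence $\alpha$ is an isometry, and $\alpha g=g$ if and only if $g(y,\cdot)$ is the constant $0$ or the constant $1$ for almost every $y$. $\square$

It is convenient to represent functions by sets. Define a measure on $\Omega\times\mathbb R$ by $\nu(Y)=\int|Y_\omega|\,d\mu(\omega)$, where $|Y_\omega|$ is the Lebesgue measure of the section of $Y$. Put
$$\Gamma(f)=\{(\omega,t):t\text{ lies strictly between }0\text{ and }f(\omega)\},$$
$$(\pi G)(\omega)=\int G(\omega,t)\operatorname{sgn}t\,dt .$$
Then $\nu(\Gamma(f)\triangle\Gamma(g))=\|f-g\|$. The map $\pi:L_1(\nu)\to L_1$ is a linear contraction, and $\pi1_{\Gamma(f)}=f$. Furthermore, $\Gamma$ carries the median to the majority operation
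$$\operatorname{maj}(A,B,C)=(A\cap B)\cup(B\cap C)\cup(A\cap C).$$

Suppose that $K$ is closed and median stable. After a translation we may assume that $0\in K$. The family $\mathcal K=\Gamma(K)$ then contains $\emptyset$, is stable under $\operatorname{maj}$, and is closed for the metric $\nu(A\triangle B)$. It is stable under intersections, because $A\cap B=\operatorname{maj}(A,B,\emptyset)$. It contains the union of any two members $A,B$ which lie in a third member $C$, because then $A\cup B=\operatorname{maj}(A,B,C)$.

If $A=\Gamma(a)\subsetneq B=\Gamma(b)$ are members of $\mathcal K$, then $(a,b)$ is a gap if and only if
$$A\cup(B\setminus C)\in\mathcal K\quad\text{whenever } C\in\mathcal K\text{ and } A\subset C\subset B.\tag{4}$$

A *finite subalgebra* is a finite family $\mathcal E\subset\mathcal K$ which contains $\emptyset$ and is stable under $\operatorname{maj}$. Every finite subset of $\mathcal K$ lies in one, since it generates a finite ring of sets. The *cells* of $\mathcal E$ are the atoms of the ring generated by $\mathcal E$.

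For a cell $t$, let $t^\downarrow\in\mathcal E$ be the intersection of all members of $\mathcal E$ which contain $t$. Write $s\prec t$ if $s\ne t$ and $s\subset t^\downarrow$. This is a strict partial order on the cells. Write $s\perp t$ if no member of $\mathcal E$ contains both $s$ and $t$. The following fact is standard (cf. [17]).

**Proposition 2.4.** *A union $Y$ of cells belongs to $\mathcal E$ if it is downward closed for $\prec$ and contains no pair $s\perp t$.*

*Proof.* The set $Y$ is the union of the sets $t^\downarrow$ with $t\subset Y$. Any two of these lie in a member of $\mathcal E$, so their union is in $\mathcal E$. A union of $n\ge3$ of them is the majority of the three unions obtained by omitting the first, the second and the third set. The claim follows by induction on $n$. $\square$

Finally, suppose that $G_n\to G$ in $L_1(\nu)$ or in $L_2(\nu)$. By Chebyshev's inequality, $\nu(\{G_n>\theta\}\triangle\{G>\theta\})\to0$ for all but countably many $\theta>0$. In addition, $\{G>\theta\}$ is a right-continuous function of $\theta>0$. We refer to these two facts as *convergence of level sets*.

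## 3. Characterization Theorems

We first describe the nonexpansive retracts. No restriction is placed on the measure $\mu$. Inequality (5) below is the midpoint form of Takahashi's convexity condition [18].

**Theorem 3.1.** *For a nonempty set $K\subset L_1$ the following are equivalent.*

*(i) $K$ is a nonexpansive retract of $L_1$.*

*(ii) $K$ is closed and median stable, and for all $a,b\in K$ there is $c\in K$ such that*
$$\|c-k\|\le\tfrac12\|a-k\|+\tfrac12\|b-k\|\quad\text{for all }k\in K.\tag{5}$$

*(iii) $K$ is closed and median stable, and it has no gap.*

*Proof.* If $Q$ is a nonexpansive retraction onto $K$, then (ii) follows from Proposition 2.1, with $c=Q((a+b)/2)$.

Assume (ii) and suppose that $(a,b)$ is a gap. Taking $k=a$ and $k=b$ in (5), we see that $c\in[a,b]$. Taking for $k$ a point of $K\cap[a,b]$ at distance $\|a-b\|$ from $c$, we get $\|a-b\|\le\frac12\|a-b\|$, which is impossible. Thus (ii) implies (iii).

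Now assume (iii), with $0\in K$, and let $D=\{G\in L_1(\nu):0\le G\le1\}$, with the $L_1$ metric. It suffices to find a nonexpansive retraction $R$ of $D$ onto $\{1_A:A\in\mathcal K\}$. Indeed, $f\mapsto\pi R1_{\Gamma(f)}$ is then a nonexpansive retraction onto $K$.

*Step 1: compactness.* By Fatou's lemma and convexity, the $L_1$ norm is weakly lower semicontinuous on $L_2(\nu)$. The sets $\{G\in D:\|G\|_1\le r\}$ are bounded, closed and convex in $L_2(\nu)$, so they are weakly compact there. By Tychonoff's theorem, the nonexpansive self-mappings of $D$ which fix $0$ form a compact set for pointwise weak $L_2$ convergence.

Let $\mathcal N$ be the closed subset of those mappings which fix $1_A$ for every $A\in\mathcal K$. It is stable under composition. Direct the finite subalgebras by inclusion. If $S_{\mathcal E}$ is a net of nonexpansive self-mappings of $D$ such that $S_{\mathcal E}1_A=1_A$ for $A\in\mathcal E$, then this net has a cluster point, and every cluster point lies in $\mathcal N$.

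*Step 2: elementary moves.* Fix a finite subalgebra $\mathcal E$. Let $D_{\mathcal E}$ be the compact set of all $x\in D$ which take a constant value $x_s$ on each cell $s$ and vanish elsewhere. Let $P_{\mathcal E}:D\to D_{\mathcal E}$ be the nonexpansive mapping which averages over each cell and is zero elsewhere. We define two kinds of *moves* on $D_{\mathcal E}$.

- If $s\prec t$, transfer the mass $h=\min\{\nu(s)(1-x_s),\nu(t)x_t\}$ from $t$ to $s$.
- If $s\perp t$, remove the mass $h=\min\{\nu(s)x_s,\nu(t)x_t\}$ from each of $s$ and $t$.

In both cases the pair $(\xi,\eta)$ of numbers inside the minimum is replaced by $((\xi-\eta)^+,(\xi-\eta)^-)$. This is a nonexpansive operation in $\ell_1^2$, so each move is nonexpansive. Each move fixes $1_A$ for all $A\in\mathcal E$.

A move of the first kind reduces the distance to $1_{s^\downarrow}$ by $2h$. A move of the second kind reduces the distance to $0$ by $2h$. Therefore a move which changes $x$ strictly decreases
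$$\Phi(x)=\sum_{A\in\mathcal E}\|x-1_A\|.$$

Let $W$ be the composition of all the moves, in any order. If $y$ is a cluster point of $\{W^nx\}$, then $\Phi(Wy)=\Phi(y)$, so every move fixes $y$. The sequence $\|W^nx-y\|$ is then nonincreasing, and hence $W^nx\to y$. Thus $S_{\mathcal E}=\lim_nW^nP_{\mathcal E}$ is nonexpansive and fixes $1_A$ for $A\in\mathcal E$.

Every $y$ in the range of $S_{\mathcal E}$ satisfies $(1-y_s)y_t=0$ for $s\prec t$, and $y_sy_t=0$ for $s\perp t$. By Proposition 2.4, $\{y>\theta\}\in\mathcal E$ for $0<\theta<1$. So $y=\int_0^11_{\{y>\theta\}}\,d\theta$ is a convex combination of indicators of members of $\mathcal E$.

Let $\mathcal C$ be the closed convex hull of $\{1_A:A\in\mathcal K\}$ in $L_2(\nu)$. By Step 1, there is $S\in\mathcal N$ with $S(D)\subset\mathcal C$.

*Step 3: level sets.* We claim that every $G\in\mathcal C$ satisfies
$$\{G>\theta\}\in\mathcal K\quad(\theta\ge\tfrac12),\qquad A\cap\{G>\theta\}\in\mathcal K\quad(\theta>0,\ A\in\mathcal K).\tag{6}$$
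Let $x$ be a convex combination of indicators of members of $\mathcal K$, and choose $\mathcal E$ containing these members and $A$. Then $x_s\ge x_t$ for $s\prec t$, and $x_s+x_t\le1$ for $s\perp t$. So (6) holds for $x$ by Proposition 2.4. It extends to $\mathcal C$ by convergence of level sets. Note also that each $G\in\mathcal C$ vanishes outside a countable union of members of $\mathcal K$.

*Step 4: a minimal mapping.* Following [7], preorder $\mathcal N$ by writing $R\le R'$ if $\|RH-1_A\|\le\|R'H-1_A\|$ for all $H\in D$ and $A\in\mathcal K$. The sets $\{R:R\le R'\}$ are compact, so Zorn's lemma gives a minimal element $R_0$.

Put $R=SR_0$. Then $R(D)\subset\mathcal C$. For every $S'\in\mathcal N$ we have $S'R\le R\le R_0$, and minimality yields
$$\|S'G-1_A\|=\|G-1_A\|\qquad(G\in R(D),\ S'\in\mathcal N,\ A\in\mathcal K).\tag{7}$$

*Step 5: every $G\in R(D)$ is an indicator function.* Suppose that some $G\in R(D)$ is not. By Step 3, there are $A\in\mathcal K$ and $0<\epsilon<1/2$ such that
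$$U_0=A\cap\{G>1-\epsilon\}\quad\text{and}\quad U_1=A\cap\{G>\epsilon\}$$
are distinct members of $\mathcal K$. Since $K$ has no gap, (4) gives $B\in\mathcal K$ with $U_0\subset B\subset U_1$ such that
$$B'=U_0\cup(U_1\setminus B)\notin\mathcal K.$$
Let $\delta>0$ be the distance from $B'$ to the closed family $\mathcal K$.

For $\mathcal E$ containing $U_0$, $B$ and $U_1$, define $S'_{\mathcal E}$ as follows. First apply $P_{\mathcal E}$. Then apply, once each and in a fixed order, all the moves $s\prec t$ with $s\subset B\setminus U_0$ and $t\subset U_1\setminus B$. Let $x=S'_{\mathcal E}G$, and let $h$ be the total mass transferred in computing $x$.

During these moves the values on $B\setminus U_0$ only increase, and the values on $U_1\setminus B$ only decrease. Hence at the end each of the above pairs satisfies $x_s=1$ or $x_t=0$. Put
$$Y_1=(B\setminus U_0)\cap\{x=1\},\qquad Y_0=(U_1\setminus B)\cap\{x=0\}.$$
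Since $\epsilon\le P_{\mathcal E}G\le1-\epsilon$ on $U_1\setminus U_0$, both $\nu(Y_0)$ and $\nu(Y_1)$ are at most $h/\epsilon$.

Now consider
$$Y=U_0\cup\bigcup\{t^\downarrow:t\subset U_1\setminus B,\ x_t>0\}.$$
This is a union of members of $\mathcal E$ contained in $U_1$, so $Y\in\mathcal E$. Clearly $B'\setminus Y\subset Y_0$. A cell $s\subset Y\setminus B'$ lies in $B\setminus U_0$ and precedes a cell $t\subset U_1\setminus B$ with $x_t>0$, so $x_s=1$. Thus $Y\setminus B'\subset Y_1$, and
$$\delta\le\nu(Y\triangle B')\le2h/\epsilon.$$

All the mass was transferred from outside $B$ into $B$. Consequently,
$$\|S'_{\mathcal E}G-1_B\|=\|P_{\mathcal E}G-1_B\|-2h\le\|G-1_B\|-\epsilon\delta.$$
Neither $B$ nor $\epsilon\delta$ depends on $\mathcal E$. So a cluster point $S'\in\mathcal N$ of the net $S'_{\mathcal E}$ satisfies $\|S'G-1_B\|\le\|G-1_B\|-\epsilon\delta$. This contradicts (7).

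It now follows from (6) that every $G\in R(D)$ is the indicator of a member of $\mathcal K$. Hence $R$ is the required retraction. $\square$

We turn to fixed point sets. The idea is to fill the gaps of $K$, apply Theorem 3.1 to the filled set, and then act separately inside each gap.

**Theorem 3.2.** *Assume that $\mu$ is $\sigma$-finite and that $L_1$ is separable. Let $K\subset L_1$ be nonempty.*

*(a) $K$ is the fixed point set of a nonexpansive self-mapping of $L_1$ if and only if $K$ is closed and median stable and all its gaps are diffuse.*

*(b) The following are equivalent:*

- *$K$ is the common fixed point set of a family of nonexpansive self-mappings of $L_1$;*
- *$K$ is the intersection of two nonexpansive retracts of $L_1$;*
- *$K$ is closed and median stable, and it has no full gap.*

*Proof.* We begin with necessity. A common fixed point set $K$ is closed and median stable by Proposition 2.1. If $(a,b)$ were a full gap, then by (3) every mapping of the family would be the identity on $[a,b]$. The midpoint of the box would belong to $K$, although it is not a vertex. So $K$ has no full gap. An intersection of two nonexpansive retracts is, of course, a common fixed point set.

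Next, let $K=\operatorname{Fix}(T)$ and suppose that a gap $(a,b)$ has a relative atom $E_0$. In box coordinates, the mapping
$$g\mapsto\tfrac121_{E_0}+(1-1_{E_0})Tg$$
is order preserving by Proposition 2.2. The box is a complete lattice, so this mapping has a fixed point $g$ by Tarski's theorem [19]. Then $Tg=g$ outside $E_0$, and (3) gives $\int_{E\cap E_0}(Tg-g)\,d\lambda=0$ for every $E\in\Sigma_{a,b}$. Since $E_0$ is a relative atom, $Tg=g$ on $E_0$ too. So $g\in K\cap[a,b]$. But $g=1/2$ on $E_0$, so $g$ is not a vertex, a contradiction.

For sufficiency, let $K$ be closed and median stable, with $0\in K$. By Theorem 3.1 we may assume that $K$ has a gap.

*Step 1: filling the gaps.* Let $V$ be the union of a countable dense subfamily of $\mathcal K$. It contains every member of $\mathcal K$. Let $\mathcal A$ be the $\sigma$-algebra on $V$ generated by $\mathcal K$. The measure $\nu$ is $\sigma$-finite on $\mathcal A$, so the conditional expectation $\mathbb E$ onto $\mathcal A$ is defined.

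Call a pair $A\subset B$ of members of $\mathcal K$ a *cube*, with *region* $B\setminus A$, if
$$A\cup(B\cap Y)\in\mathcal K\quad\text{for all }Y\in\mathcal A.$$
By (4), a cube with $A\ne B$ comes from a gap. Conversely, a gap $(a,b)$ with $A=\Gamma(a)\subset B=\Gamma(b)$ gives a cube. Indeed, the sets $C\setminus A$, where $C\in\mathcal K$ and $A\subset C\subset B$, form a $\sigma$-algebra on $B\setminus A$. It contains the trace of every $C'\in\mathcal K$, because $\operatorname{maj}(A,B,C')=A\cup(B\cap C')$.

Any gap $(a,b)$ can be brought to this form without changing its box: replace $a$ by the vertex $\operatorname{med}(0,a,b)$, and $b$ by the complementary vertex.

If $(A,B)$ is a cube and $Y\in\mathcal A$, then $(A,A\cup(B\cap Y))$ is also a cube. Choose a maximal family of cubes $(A_j,B_j)=(\Gamma(a_j),\Gamma(b_j))$ whose regions $Z_j$ are pairwise disjoint and have positive measure. This family is countable. By maximality, $Z^*=\bigcup_jZ_j$ contains the region of every cube.

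Let $K^*\supset K$ be the closure of the union of all boxes $[a,b]$ for which $(\Gamma(a),\Gamma(b))$ is a cube. Given three cubes, the majority of their lower sets and the majority of their upper sets again form a cube. This is seen by applying $\operatorname{maj}$ separately on $Y$ and on its complement. Hence $K^*$ is median stable.

We claim that, for every $f\in K^*$,
$$\Gamma(f)\setminus Z^*\in\mathcal A\quad\text{and}\quad\rho(f):=\{\mathbb E1_{\Gamma(f)}>\tfrac12\}\in\mathcal K.\tag{8}$$
If $A\subset\Gamma(f)\subset B$ for a cube $(A,B)$, then $\Gamma(f)\setminus Z^*=A\setminus Z^*$. Moreover, for $0<\theta<1$ the set $\{\mathbb E1_{\Gamma(f)}>\theta\}$ belongs to $\mathcal A$ and lies between $A$ and $B$, so it belongs to $\mathcal K$. The claim follows by passing to the limit and using convergence of level sets.

Put $p_jf=\operatorname{med}(a_j,b_j,f)$, so that $\Gamma(p_jf)=A_j\cup(\Gamma(f)\cap Z_j)$. The mappings $p_j$ preserve medians and map $K$ into $K$. Since the regions are disjoint,
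$$p_lf=p_la_j\in K\quad\text{for }f\in[a_j,b_j]\text{ and }l\ne j.\tag{9}$$
Furthermore,
$$\text{if }f\in K^*\text{ and }p_jf\in K\text{ for all }j,\text{ then }f\in K.\tag{10}$$
Indeed, in this case $\Gamma(f)\cap Z_j\in\mathcal A$ for all $j$. So $\Gamma(f)\in\mathcal A$ by (8), and $\Gamma(f)=\rho(f)\in\mathcal K$.

*Step 2: filled sets are retracts.* Let $M$ be closed and median stable, with $K\subset M\subset K^*$. Assume that for each $j$ there is a measurable function $v_j$, with $|v_j|\le1$, such that $M$ contains the points
$$\gamma_j(r)=r+v_j\,r(1-r),\qquad0\le r\le1,\tag{11}$$
written in the coordinates of the box $[a_j,b_j]$. We claim that $M$ is a nonexpansive retract.

By Theorem 3.1, it suffices to rule out a gap $(a,b)$ of $M$. As above, we may assume that $\Gamma(a)\subset\Gamma(b)$. Put $Z=\Gamma(b)\setminus\Gamma(a)$.

Suppose that $\nu(Z\cap Z_j)>0$. Then, for $\omega$ in a set of positive measure, the open interval between $a(\omega)$ and $b(\omega)$ meets the open interval between $a_j(\omega)$ and $b_j(\omega)$. The value $\gamma_j(r)(\omega)$ runs continuously through the latter interval. So for some rational $r$, the function $\gamma_j(r)$ lies strictly between $a$ and $b$ on a set of positive measure. Then $\operatorname{med}(a,b,\gamma_j(r))$ belongs to $M\cap[a,b]$ but is not a vertex, which is impossible.

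Thus $Z$ is disjoint from $Z^*$, and $Z\in\mathcal A$ by (8). The argument of Step 1, applied to $M$, shows that $\Gamma(a)\cup(Z\cap Y)\in\Gamma(M)$ for every $Y\in\mathcal A$. The conditional expectation of the indicator of this set is $\mathbb E1_{\Gamma(a)}+1_{Z\cap Y}$, and $\mathbb E1_{\Gamma(a)}$ vanishes on $Z$. So (8) yields
$$\rho(a)\cup(Z\cap Y)\in\mathcal K\quad\text{for all }Y\in\mathcal A.$$
Therefore $(\rho(a),\rho(a)\cup Z)$ is a cube with region $Z$, and $Z\subset Z^*$. It follows that $Z$ is null, contrary to $a\ne b$. This proves the claim.

Taking $v_j=0$, we obtain in particular a nonexpansive retraction $Q^*$ of $L_1$ onto $K^*$.

*Step 3: sufficiency in (a).* Suppose that all gaps are diffuse. Let $\alpha_j$ be the mapping of $[a_j,b_j]$ given by Proposition 2.3, and define
$$T_jf=f-p_jf+\alpha_jp_jf\qquad(f\in L_1).$$
Both $p_j$ and $I-p_j$ are pointwise nondecreasing, so
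$$\|f-g\|=\|p_jf-p_jg\|+\|(f-p_jf)-(g-p_jg)\|.$$
Hence $T_j$ is nonexpansive. It fixes every point of $K$.

Let $\bar T=\sum_jc_jT_j$, where $c_j>0$ and $\sum_jc_j=1$. This mapping is nonexpansive and fixes $K$, so $\bar T(K^*)\subset K^*$ by Proposition 2.1. Consequently,
$$K\subset\operatorname{Fix}(\bar TQ^*)=K^*\cap\operatorname{Fix}(\bar T).$$

Let $f\in K^*\cap\operatorname{Fix}(\bar T)$. By Proposition 2.1, the point $g=p_jf$ is also fixed by $\bar T$. By (9), $T_lg=g$ for $l\ne j$, and therefore $T_jg=g$. This means that $\alpha_jg=g$, so $g\in K$. As $j$ is arbitrary, (10) gives $f\in K$. Thus $K=\operatorname{Fix}(\bar TQ^*)$.

*Step 4: sufficiency in (b).* Suppose that no gap is full. By separability, there are sets $E_n$ which generate $\Sigma$ modulo null sets. The function $w=\sum_{n\ge1}3^{-n}1_{E_n}$ then generates $\Sigma$, and $0\le w\le1$.

In the coordinates of the $j$th box, let $\mathbb E_j$ be the conditional expectation onto $\Sigma_j=\Sigma_{a_j,b_j}$. Put
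$$v_j=w-\mathbb E_jw,\qquad\psi_j(g)=g+v_j\,g(1-g).$$
Let $N_j^1$ be the set of $\Sigma_j$-measurable elements of the box, and let $N_j^2=\psi_j(N_j^1)$.

Since $|v_j|\le1$, the mapping $\psi_j$ is pointwise nondecreasing on the box, and it fixes the vertices. Also, $\mathbb E_j\psi_j(g)=g$ for $g\in N_j^1$. It follows that $N_j^1$ and $N_j^2$ are closed and median stable subsets of the box, and that both contain $K\cap[a_j,b_j]$. Define
$$M_i=\{f\in K^*:p_jf\in N_j^i\text{ for all }j\},\qquad i=1,2.$$
These sets are closed and median stable, and they contain $K$. By (9), $M_i$ contains every $N_j^i$, and hence it contains paths of the form (11). By Step 2, both $M_1$ and $M_2$ are nonexpansive retracts.

Let $f\in M_1\cap M_2$. Then $p_jf=\psi_j(g)$ for some $g\in N_j^1$, and $p_jf$ is $\Sigma_j$-measurable. Applying $\mathbb E_j$, we get $\psi_j(g)=g$. So $w=\mathbb E_jw$ on the set $E=\{0<g<1\}\in\Sigma_j$. Since $w$ generates $\Sigma$, every measurable subset of $E$ belongs to $\Sigma_j$.

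If $E$ had positive measure, then $a_j$ and $a_j+1_E(b_j-a_j)$ would form a full gap. Hence $g$ is the indicator of a set in $\Sigma_j$, and $p_jf=g\in K$. By (10), $f\in K$. Thus $K=M_1\cap M_2$. $\square$

Our first corollary is purely metric. A metric space is *median* if the three metric intervals determined by any three points have exactly one common point. Every median space embeds isometrically into some $L_1$ space [8]. Any isometric copy of a median space in $L_1$ is median stable, by the description of the median in terms of boxes.

A *conical bicombing* [11] is a choice of constant speed geodesics $\sigma_{ab}:[0,1]\to X$ from $a$ to $b$ such that
$$d(\sigma_{ab}(t),\sigma_{a'b'}(t))\le(1-t)d(a,a')+t\,d(b,b').$$
Complete connected median spaces of finite rank are known to be contractible [6]. Part (a) below needs no assumption on the rank.

**Corollary 3.3.** *Let $X$ be a nonempty complete median metric space.*

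*(a) The following are equivalent:*

- *$X$ satisfies the midpoint condition (5), written in terms of its metric;*
- *$X$ has a conical bicombing;*
- *every isometric copy of $X$ in a real $L_1$ space is a nonexpansive retract of that space.*

*These conditions imply that $X$ is contractible. They hold whenever $X$ is connected and its intervals are compact.*

*(b) If $X$ is separable, then it is isometric to the fixed point set of a nonexpansive self-mapping of $L_1[0,1]$. Conversely, every nonempty fixed point set of such a mapping is a complete separable median space.*

*Proof.* (a) By Theorem 3.1, condition (5) makes every copy of $X$ a nonexpansive retract. A nonexpansive retraction $Q$ onto a copy gives the conical bicombing $Q((1-t)a+tb)$ and shows that $X$ is contractible. A conical bicombing gives (5), with $c=\sigma_{ab}(1/2)$.

Suppose that the intervals are compact and that $(a,b)$ is a gap in a copy $K$ of $X$. An atomless measure algebra is not compact, so $\Sigma_{a,b}$ has an atom. The corresponding vertex $a'$ satisfies $K\cap[a,a']=\{a,a'\}$. Then $f\mapsto\operatorname{med}(a,a',f)$ maps $K$ continuously onto a two-point set, so $K$ is disconnected.

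(b) A separable subset of an $L_1$ space embeds isometrically into $L_1[0,1]$. Hence we may realize $X$ as a subset of $L_1([0,1]^2)$ consisting of functions of the first variable. For any gap, the sets in $\Sigma_{a,b}$ depend only on the first variable, so the gap is diffuse by Fubini's theorem. Theorem 3.2(a) applies, and $L_1([0,1]^2)$ is isometric to $L_1[0,1]$. The converse follows from Proposition 2.1. $\square$

**Corollary 3.4.** *(a) A nonempty closed convex subset of a real $L_1$ space is a nonexpansive retract if and only if it is median stable. In particular, every nonempty convex common fixed point set of a family of nonexpansive self-mappings of $L_1$ is a nonexpansive retract.*

*(b) In real $\ell_1$ and $\ell_1^n$, the nonexpansive retracts, the nonempty fixed point sets of nonexpansive self-mappings, and the nonempty closed connected median stable sets form one and the same class.*

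*Proof.* For (a), take $c=(a+b)/2$ in (5) and use Proposition 2.1.

For (b), retracts are connected and boxes are compact, so the first and third classes agree by Corollary 3.3(a). No gap is diffuse, because each coordinate in $\Omega_{a,b}$ is a relative atom. So the first two classes agree by Theorems 3.1 and 3.2(a). $\square$
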